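\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\allowdisplaybreaks
\newtheorem{theo}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{assum}{Assumption}
\newtheorem{defi}{Definition}
\newtheorem{remark}{Remark}
\def\T{\mathsf{T}}
\def\bone{\mathbf{1}}
\def\bR{\mathbb{R}}
\def\bx{\bar x}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{The Worst-Case Rate of Push-Pull Gradient Tracking on Convex Sums of Non-Convex Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the push-pull gradient algorithm (PPG) over a fixed strongly connected network when the local functions are $L$-smooth and only their sum is convex. Zhang, You and Cai showed that the objective value converges in this setting. We prove that, for every sufficiently small constant stepsize $\alpha$, this cannot be improved to the $O(1/K)$ rate of gradient descent unless the row-stochastic weight matrix has rank one. The worst case is taken over all dimensions, with bounded initial distance and initial gradients. The loss in the exponent depends on an arithmetic quantity $\Lambda$, which measures how far the nodes are from following each other by whole numbers of iterations. If $\Lambda>0$, the loss is $(\frac12+o(1))(\alpha L\rho\Lambda)^2$ as $\alpha L\to0$, where $\rho$ is the inner product of the two Perron vectors. If $\Lambda=0$ and the rank exceeds one, it is $\Theta((\alpha L)^4)$. For suitable two-node networks and larger stepsizes, PPG still converges on every instance, but its worst-case exponent is arbitrarily close to zero. In all these cases a vanishing regularization restores $O(1/K)$ at the same stepsize.
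\end{abstract}

\section{Introduction}
In distributed optimization, $n$ nodes minimize a sum $f=\sum_if_i$, where $f_i$ is known only to node $i$. The push-pull gradient algorithm (PPG) \cite{pu,xin} does so over directed networks by mixing the iterates with a row-stochastic matrix $A$ and tracking the gradient with a column-stochastic matrix $B$.

Zhang, You and Cai \cite{zyc} built their distributed dual gradient tracking algorithm (DDGT) for resource allocation on PPG. Their Theorem 1 needs no convexity of the $f_i$. It bounds the averaged squared gradient norm by $O(1/K)$ after $K$ iterations, the same order as for gradient descent. It also asserts, without a rate, that the objective value converges to the optimum if the sum $f$ is convex. Gradient descent has rate $O(1/K)$ in that case too, so one might expect the same of PPG. We determine how far this assertion can be improved.

\subsection{Literature review}
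Existing rates for gradient tracking can be grouped by where convexity is assumed.

If every $f_i$ is strongly convex, PPG converges linearly \cite{pu,xin}. Exact worst-case rates of related methods for strongly convex objectives are studied in \cite{tian}. If every $f_i$ is convex and the weights are doubly stochastic, an $O(1/K)$ rate is proved in \cite{qu}, and stochastic versions are in \cite{zy,kol}.

Convex sums of non-convex functions arise, for example, in principal component analysis. Linear rates are obtained in \cite{ye,liu} when the sum is strongly convex, using several consensus rounds per iteration. Rates under a Kurdyka--{\L}ojasiewicz condition are given in \cite{chen}.

Without convexity, \cite{lly} extends the stationarity bound for PPG to stochastic gradients. The lower bounds in \cite{lhxy} concern the network factor for non-convex problems, and those in \cite{wang} concern stochastic gradients over time-varying networks. To our knowledge, no earlier work shows that gradient tracking with exact gradients has a worse exponent than gradient descent on a convex objective.

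Gradient methods with relative errors \cite{vg,vasin} are also related. There an adversary chooses the errors. Here all gradients are exact, and the errors must come from the disagreement that PPG itself creates. Finding their attainable size is the main task of this paper.

\subsection{Our contributions}
All results are worst-case statements over smooth local functions with a convex sum, under the assumptions of Section \ref{sec2}.
\begin{enumerate}
\item For small constant stepsizes, we divide all networks into three classes. The exponent falls short of one by order $\alpha^2$, by order $\alpha^4$, or not at all (Theorem \ref{theo1}). In the first class we find the sharp leading constant. Doubly stochastic weights with $\rank A\ge2$ lie in the second class.
\item For every $p>0$, we give a two-node network and a stepsize for which the rates and the convergence asserted in \cite[Theorem 1]{zyc} hold, but the worst-case error is at least $K^{-p}$ for all large $K$ (Theorem \ref{theo2}).
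\item The conclusion of \cite{zyc} suggests a vanishing regularization as a way to speed up the DDGT. Applied to PPG, it removes the loss in both settings above (Theorem \ref{theo3}).
\end{enumerate}
Our hard instances have non-convex local functions, and their dimension may grow with $K$. The DDGT itself has convex local dual functions and does not suffer this loss at small stepsizes (Remark \ref{rem1}).

The proofs use several known tools: the Bregman potential of mirror descent \cite{bt}, telescoping of the tracker (cf.\ \cite{lly}), adaptive construction of hard instances \cite{ny}, smoothing by infimal convolution \cite{gn}, and the Huber example \cite{dt}.

\subsection{Paper organization and notations}
Section \ref{sec2} formulates the problem, and Section \ref{sec3} introduces the quantity $\Lambda$. Section \ref{sec4} gives the theorems, Section \ref{sec5} gives examples, and Section \ref{sec6} concludes. The longer proofs are in the Appendix.

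A function is $L$-smooth if its gradient is $L$-Lipschitz. For a matrix, $\|\cdot\|$ is the Frobenius norm. We use the same notation when the rows lie in a real Hilbert space. The all-ones vector is $\bone$. The positive constants $c$ and $C$ may change from line to line. They never depend on the instance, the dimension or the iteration.

\section{Problem formulation}\label{sec2}
Let $X_k$, $Y_k$ and $G_k$ have rows $x_k^{(i)}$, $y_k^{(i)}$ and $\nabla f_i(x_k^{(i)})$, $i=1,\dots,n$. In the form analyzed in \cite{zyc}, PPG starts from $X_0=\bone x_0^\T$, $Y_0=G_0$ and iterates
\begin{equation}\label{ppg}
X_{k+1}=A(X_k-\alpha Y_k),\qquad Y_{k+1}=BY_k+G_{k+1}-G_k .
\end{equation}

\begin{assum}[Network]\label{as1}
The network is strongly connected, $A$ is row-stochastic and $B$ is column-stochastic. The entries $a_{ij}$ and $b_{ij}$ are positive exactly when $i=j$ or there is an edge from $j$ to $i$.
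\end{assum}

\begin{assum}[Convex sum]\label{as2}
Each $f_i:\bR^m\to\bR$ is $L$-smooth. The sum $f$ is convex and attains its minimum $f^\star$ at some $x^\star$. Moreover, $\|x_0-x^\star\|\le R$ and $\|\nabla f_i(x_0)\|\le LR$ for all $i$.
\end{assum}

Assumption \ref{as1} is in force throughout. We normalize $L=R=1$. For the general case, replace $\alpha$ by $\alpha L$ and multiply the errors by $LR^2$.

Let $\pi_A$ and $\pi_B$ be the positive probability vectors with $\pi_A^\T A=\pi_A^\T$ and $B\pi_B=\pi_B$. Define
\begin{gather*}
\rho=\pi_A^\T\pi_B,\quad \eta=\alpha\rho,\quad \bx_k=X_k^\T\pi_A,\quad v_k=\bx_{k+1}-\bx_k,\quad g_k=\nabla f(\bx_k),\quad s_k=\eta\|g_k\|,\\
\hat y_k=Y_k^\T\bone=G_k^\T\bone,\qquad \tilde X_k=X_k-\bone\bx_k^\T,\qquad \tilde Y_k=Y_k-\pi_B\hat y_k^\T .
\end{gather*}
We study the worst-case error
\[
E_K(\alpha)=\sup\{f(\bx_K)-f^\star\},
\]
where the supremum is over all $m$ and all instances satisfying Assumption \ref{as2}.

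The following definition describes stepsizes at which PPG is stable without any convexity.

\begin{defi}\label{def1}
A stepsize $\alpha\in(0,1]$ is \emph{dissipative} if there are $c_0\in(0,1)$, $L'>1$ and invertible $Q_1,Q_2\in\bR^{n\times n}$ such that $S_k=\|Q_1\tilde X_k\|^2+\alpha^2\|Q_2\tilde Y_k\|^2$ satisfies
\begin{equation}\label{diss}
\eta f(\bx_{k+1})+S_{k+1}\le\eta f(\bx_k)+(1-c_0)S_k-c_0s_k^2
\end{equation}
for all $L'$-smooth $f_i$ on a Hilbert space and every state with $Y_k^\T\bone=G_k^\T\bone$.
\end{defi}

\begin{lemma}\label{lem1}
(a) All sufficiently small stepsizes are dissipative, with $c_0,L',Q_1,Q_2$ depending only on $A$ and $B$.

(b) Let $\alpha$ be dissipative, the $f_i$ be $1$-smooth and $f$ be bounded below. Then $\frac1K\sum_{k<K}(\|g_k\|^2+\|\tilde X_k\|^2)=O(1/K)$. If $f$ is also convex and has a minimizer, then $f(\bx_k)\to f^\star$.
\end{lemma}

Lemma \ref{lem1} is a one-step version of \cite[Theorem 1]{zyc}. We prove it in the Appendix because we need this form.

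\section{The Leads of the Nodes}\label{sec3}
Since $\pi_A^\T(A\pi_B/\rho-\bone)=0$, there is a unique $\tau\in\bR^n$ with
\begin{equation}\label{tau}
(I-A)\tau=A\pi_B/\rho-\bone,\qquad \pi_A^\T\tau=0 .
\end{equation}
We call $\tau_i$ the \emph{lead} of node $i$. The next lemma, proved in the Appendix, shows that node $i$ runs about $\tau_i$ iterations ahead of the average.

\begin{lemma}\label{lem2}
There is $\vartheta\in(0,1)$ such that the following holds for all sufficiently small $\alpha$ and all $1$-smooth $f_i$. Let $M_k=s_k+\vartheta^k\|Y_0\|$. Then $\alpha\|Y_k\|\le CM_k$, $\|v_k+\eta g_k\|\le C\alpha M_k$, and
\begin{equation}\label{lead}
\|x_{k+l}^{(i)}-\bx_k+(l+\tau_i)\eta g_k\|\le C_T\,\alpha M_k,\qquad 0\le l\le T .
\end{equation}
All constants depend only on $A$ and $B$, except that $C_T$ also depends on $T$.
\end{lemma}

Suppose the leads differ by integers. Then all nodes evaluate their gradients at nearly the same points, only at different times. Terms that cancel in $\sum_if_i$ therefore nearly cancel in the algorithm as well. Otherwise the nodes sample interleaved points, and an oscillation whose wavelength is one step can survive. This effect is measured by
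\begin{equation}\label{Lam}
\Lambda=\min_{t\in\bR}\ \sum_{i=1}^n\dist(\tau_i-t,\mathbb Z).
\end{equation}
If $B$ is doubly stochastic or $A$ has rank one, then $A\pi_B=\rho\bone$, so $\tau=0$ and $\Lambda=0$.

\section{Convergence Analysis}\label{sec4}
We first treat small stepsizes on every network, then larger stepsizes on two nodes, and finally the regularized algorithm.

\subsection{Worst-case rate for small stepsizes}
\begin{theo}[Three classes of networks]\label{theo1}
Suppose Assumption \ref{as1} holds and let $\varepsilon\in(0,1)$. There are $\alpha_0,c,C>0$, depending only on $A$, $B$ and $\varepsilon$, such that
\begin{equation}\label{main}
\frac{c}{\alpha}K^{-1+\sigma_-}\le E_K(\alpha)\le\frac{C}{\alpha}K^{-1+\sigma_+}
\end{equation}
for all $0<\alpha\le\alpha_0$ and $K\ge1/\alpha$, where
\begin{enumerate}
\item[(i)] $\sigma_\pm=\frac{1\pm\varepsilon}{2}(\alpha\rho\Lambda)^2$ if $\Lambda>0$;
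\item[(ii)] $\sigma_-=c\alpha^4$ and $\sigma_+=C\alpha^4$ if $\Lambda=0$ and $\rank A\ge2$;
\item[(iii)] $\sigma_\pm=0$ if $\rank A=1$.
\end{enumerate}
\end{theo}

The proof is in the Appendix. Case (iii) requires a complete graph. On any other graph, even tuning a small stepsize to the horizon does not give $O(1/K)$.

\begin{coro}
As $K\to\infty$, $\inf_{\alpha\le\alpha_0}E_K(\alpha)$ is of exact order $(\ln K)^{1/2}/K$ in case (i), $(\ln K)^{1/4}/K$ in case (ii), and $1/K$ in case (iii).
\end{coro}
\begin{IEEEproof}
Stepsizes below $1/K$ give an error of at least $1/8$ by \eqref{huber}. For the others, use \eqref{main}. For fixed $r>0$, the minimum of $\alpha^{-1}\exp(c\alpha^r\ln K)$ is of order $(\ln K)^{1/r}$, and this order is attained at $\alpha=(\ln K)^{-1/r}$.
\end{IEEEproof}

\begin{remark}\label{rem1}
If every $f_i$ is convex, the upper bound in \eqref{main} holds with $\sigma_+=0$ on every network; see the end of Step 1 of the proof. This covers the dual problems in \cite{zyc}. The convexity of each local dual function, which \cite[Theorem 1]{zyc} does not use, is thus what secures the $O(1/K)$ rate there.
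\end{remark}

\subsection{Arbitrarily small exponents at stable stepsizes}
\begin{theo}[Two nodes]\label{theo2}
Let $\lambda\in(0,1)$,
\[
A=B=\frac12\begin{bmatrix}1+\lambda&1-\lambda\\1-\lambda&1+\lambda\end{bmatrix},\qquad \alpha=\lambda(1-\lambda).
\]
Then $\alpha$ is dissipative. For every $p>2\sqrt{1-\lambda^3}/(2-\lambda^3)$, we have $E_K(\alpha)\ge K^{-p}$ for all sufficiently large $K$.
\end{theo}

The proof is in the Appendix. It verifies stability directly and does not use the stepsize conditions of \cite{zyc}. The threshold for $p$ tends to zero as $\lambda\to1$.

\subsection{Vanishing regularization}
Regularized push-pull iterations have been used for bilevel problems in \cite{you}. Here they improve the worst-case exponent.

\begin{theo}[Regularized PPG]\label{theo3}
Suppose Assumptions \ref{as1} and \ref{as2} hold and $\alpha$ is dissipative. Run \eqref{ppg} with the rows of $G_k$ replaced by
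\[
\nabla f_i(x_k^{(i)})+\frac{\epsilon_k}{n}(x_k^{(i)}-x_0),\qquad \epsilon_k=\frac{2}{c_0\eta(k+k_1)} .
\]
There are $k_1$ and $C$, depending only on $A$, $B$, $\alpha$ and the data in Definition \ref{def1}, such that $f(\bx_K)-f^\star\le C/K$ for all $K\ge1$.
\end{theo}
\begin{IEEEproof}
Take $x_0=0$. Write $j=k+k_1$, $\phi_k=f+\frac{\epsilon_k}2\|\cdot\|^2$ and $V_k=\eta(\phi_k(\bx_k)-f^\star)+S_k$. Let $k_1$ be so large that $\epsilon_0\le L'-1$ and $4/k_1\le c_0$.

Iteration $k$ is a PPG step for the fixed functions $f_i+\frac{\epsilon_k}{2n}\|\cdot\|^2$, after which $(\epsilon_k-\epsilon_{k+1})X_{k+1}/n$ is subtracted from $Y_{k+1}$. Let $S'$ be the value of $S_{k+1}$ before the subtraction, and let $V'=\eta(\phi_k(\bx_{k+1})-f^\star)+S'$. Strong convexity gives
\[
\|\nabla\phi_k(x)\|^2\ge2\epsilon_k(\phi_k(x)-\phi_k(x^\star))\ge2\epsilon_k(\phi_k(x)-f^\star)-\epsilon_k^2 .
\]
Hence \eqref{diss} yields $V'\le(1-4/j)V_k+4/(c_0j^2)$.

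Since $V'\ge\|\bx_{k+1}\|^2/(c_0j)+S'$, we have $\|X_{k+1}\|^2\le CjV'$. Therefore $\sqrt{S_{k+1}}\le\sqrt{S'}+Cj^{-3/2}\sqrt{V'}$, with $C$ independent of $k_1$. As $\phi_{k+1}\le\phi_k$, a large $k_1$ gives
\[
V_{k+1}\le(1+1/j)V'\le(1-3/j)V_k+8/(c_0j^2).
\]
Finally $V_0\le C$, and induction gives $V_k\le C/(k+k_1)$ with a larger $C$.
\end{IEEEproof}

\section{Examples}\label{sec5}
Consider three nodes with edges $1\to2$, $2\to3$, $3\to1$, $1\to3$. The degree-based weights of \cite[Remark 2]{zyc} are
\[
A=\begin{bmatrix}1/2&0&1/2\\1/2&1/2&0\\1/3&1/3&1/3\end{bmatrix},\qquad
B=\begin{bmatrix}1/3&0&1/2\\1/3&1/2&0\\1/3&1/2&1/2\end{bmatrix}.
\]
Here $\pi_A=(4,2,3)^\T/9$, $\pi_B=(3,2,4)^\T/9$ and $\rho=28/81$. From \eqref{tau}, $\tau_1-\tau_3=1/4$ and $\tau_2-\tau_3=-1/7$, so $\Lambda=11/28$. The exponent therefore falls short of one by $(\frac12+o(1))(11\alpha/81)^2$, which is positive but numerically small.

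The loss in Theorem \ref{theo2} is much larger. For all large $K$, it gives $E_K\ge K^{-0.82}$ when $\lambda=0.9$, and $E_K\ge K^{-0.34}$ when $\lambda=0.99$.

\section{Conclusion}\label{sec6}
When only the sum of the local functions is convex, PPG with a small constant stepsize is polynomially slower than gradient descent in the dimension-free worst case, unless $A$ has rank one. The fractional parts of the leads determine the loss to second order in the stepsize, and a vanishing regularization removes it. We have not determined the leading constant in case (ii), the exact exponent in Theorem \ref{theo2}, or the worst case in a fixed dimension.

\appendix
Constants in the Appendix depend only on $A$, $B$ and the data in Definition \ref{def1}, unless stated otherwise. By Lemma \ref{lem1}(a), they are uniform over small $\alpha$.

\subsection{Preliminary results on PPG}
The matrices $\tilde A=A-\bone\pi_A^\T$ and $\tilde B=B-\pi_B\bone^\T$ have spectral radii below one. So there are invertible $Q_A,Q_B$ and $\vartheta_0<1$ with $\|Q_A\tilde AX\|\le\vartheta_0\|Q_AX\|$ and $\|Q_B\tilde BX\|\le\vartheta_0\|Q_BX\|$ for all $X$. From \eqref{ppg},
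\begin{equation}\label{rec}
\begin{gathered}
v_k=-\eta\hat y_k-\alpha\tilde Y_k^\T\pi_A,\qquad
\tilde X_{k+1}=\tilde A(\tilde X_k-\alpha Y_k),\\
\tilde Y_{k+1}=\tilde B\tilde Y_k+(I-\pi_B\bone^\T)(G_{k+1}-G_k).
\end{gathered}
\end{equation}
Since $X_{k+1}-X_k=(A-I)\tilde X_k-\alpha AY_k$, any $2$-smooth $f_i$ satisfy
\begin{equation}\label{lip}
\|\hat y_k-g_k\|\le C\|\tilde X_k\|,\qquad \|G_{k+1}-G_k\|\le C(\|\tilde X_k\|+\alpha\|Y_k\|).
\end{equation}
We also need a conservation law. Choose $\beta\in\bR^n$ with $\beta^\T(I-B)=\pi_A^\T-\rho\bone^\T$, which is possible because the right side annihilates $\pi_B$. The increment of $G_k-Y_k$ is $(I-B)Y_k$, so
\begin{equation}\label{cons}
u_k:=\bx_k+\alpha(G_k-Y_k)^\T\beta\quad\text{satisfies}\quad u_0=x_0,\quad u_{k+1}=u_k-\eta\hat y_k .
\end{equation}

\begin{IEEEproof}[Proof of Lemma \ref{lem1}]
(a) Take $L'=2$, $\mathsf x_k=\|Q_A\tilde X_k\|$ and $\mathsf y_k=\alpha\|Q_B\tilde Y_k\|$. By \eqref{rec} and \eqref{lip}, $\|v_k+\eta g_k\|\le C(\mathsf y_k+\alpha\mathsf x_k)$. The same relations, the smoothness of $f$ and Young's inequality give $\vartheta_1<1$ such that, for small $\alpha$,
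\begin{gather*}
\mathsf x_{k+1}^2\le\vartheta_1\mathsf x_k^2+C(\mathsf y_k^2+s_k^2),\qquad
\mathsf y_{k+1}^2\le\vartheta_1\mathsf y_k^2+C\alpha^2(\mathsf x_k^2+s_k^2),\\
\eta f(\bx_{k+1})\le\eta f(\bx_k)-\tfrac34s_k^2+C(\mathsf y_k^2+\alpha^2\mathsf x_k^2).
\end{gather*}
Set $S_k=\kappa_1\mathsf x_k^2+\kappa_2\mathsf y_k^2$ with $\kappa_1=1/(4C)$ and $\kappa_2=2C(1+\kappa_1)/(1-\vartheta_1)$. For small $\alpha$, \eqref{diss} holds with $c_0=\min\{1/4,(1-\vartheta_1)/2\}$.

(b) Summing \eqref{diss} gives $c_0\sum_k(S_k+s_k^2)\le\eta(f(x_0)-\inf f)+S_0$, which proves the first claim. By \eqref{rec} and \eqref{lip},
\begin{equation}\label{step}
\|v_k\|\le s_k+C\sqrt{S_k}.
\end{equation}
Thus $\|\bx_k-x^\star\|=O(\sqrt k)$, while $\liminf\sqrt k\|g_k\|=0$. Convexity gives $\liminf f(\bx_k)=f^\star$. The limit exists because $\eta f(\bx_k)+S_k$ is nonincreasing and $S_k\to0$.
\end{IEEEproof}

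\begin{IEEEproof}[Proof of Lemma \ref{lem2}]
Let $Z_k=\tilde X_k+\eta\tau\hat y_k^\T$ and $\hat s_k=\eta\|\hat y_k\|$. By \eqref{tau}, $\alpha\tilde A\pi_B=\eta(I-\tilde A)\tau$, so
\[
Z_{k+1}=\tilde A(Z_k-\alpha\tilde Y_k)+\eta\tau(\hat y_{k+1}-\hat y_k)^\T .
\]
Put $\mathcal E_k=\|Q_AZ_k\|+C_1\alpha\|Q_B\tilde Y_k\|$ with $C_1$ large. Then $\|\tilde X_k\|+\alpha\|Y_k\|\le C(\mathcal E_k+\hat s_k)$. By \eqref{rec} and \eqref{lip}, there is $\vartheta_2\in(0,1)$ with
\[
\mathcal E_{k+1}\le\vartheta_2\mathcal E_k+C\alpha(\mathcal E_k+\hat s_k),\qquad
|\hat s_{k+1}-\hat s_k|\le C\alpha(\mathcal E_k+\hat s_k).
\]
Fix $\vartheta\in(\vartheta_2,1)$. For $C_2$ large and then $\alpha$ small, these imply
\[
\mathcal E_{k+1}-C_2\alpha\hat s_{k+1}\le\vartheta(\mathcal E_k-C_2\alpha\hat s_k).
\]
Since $\mathcal E_0\le C\alpha\|Y_0\|$, we get $\mathcal E_k\le C\alpha(\hat s_k+\vartheta^k\|Y_0\|)$. By \eqref{lip}, $\eta\|\hat y_k-g_k\|$ has a bound of the same form. For small $\alpha$, both quantities are therefore at most $C\alpha M_k$.

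This proves the bounds on $Y_k$ and $v_k$, and \eqref{lead} for $l=0$. It also gives $\eta\|g_{k+1}-g_k\|\le C\alpha M_k$ and $M_{k+1}\le2M_k$. Induction on $l$ completes the proof.
\end{IEEEproof}

\subsection{A slow curve and how to follow it}
The first lemma is an auxiliary fact about gradient flow with a relative error. It does not involve the network.

\begin{lemma}\label{lem3}
Let $\theta\in(0,\pi/2)$, $\sigma=1-\cos\theta$, $\ell\in(0,1]$, $\nu\in(0,1/10]$ and $t_*\ge1/(\sigma\ell\nu)$. There are an $\ell$-smooth convex $f$ on $\mathcal H=L^2(0,\infty)$ with $\min f=f(0)=0$, and a piecewise $C^1$ curve $\gamma$ with $\|\gamma(0)\|\le2$, such that on $[0,t_*]$
\[
f(\gamma)\ge\frac{\cos\theta}{8t_*}(\sigma\ell\nu t_*)^\sigma,\qquad
\dot\gamma=-\nabla f(\gamma)+\|\nabla f(\gamma)\|(w+w'),
\]
where $w\perp\nabla f(\gamma)$, $\|w\|\le\tan\theta$ and $\|w'\|\le\nu$.
\end{lemma}
\begin{IEEEproof}
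Let $b=\tan^2(\theta/2)<1$ and $a=\sin(\theta/2)$, so that $a^2=b/(1+b)=\sigma/2$. For $r>0$ and $j=0,1$, define the unit vectors
\[
\psi_j(y)=\big(r^{b+2j}y^{b+2j-1}e^{-ry}/\Gamma(b+2j)\big)^{1/2}.
\]
These are square roots of gamma densities. Direct computation gives
\[
ry\psi_0=\sqrt{b(b+1)}\,\psi_1,\quad \ip{\psi_0}{\psi_1}=a,\quad
r\partial_r\psi_j=\tfrac12(b+2j-ry)\psi_j,\quad \|r\partial_r\psi_1\|^2=\tfrac{b+2}4 .
\]
Set $t_0=2/(\ell\nu)$, $\mu=a\cos\theta/t_0$ and $r=(1+t/t_0)^{2/(1+b)}$. Define
\[
p(t)=r^{b/2}\psi_0,\qquad g(t)=\mu r^{-1/2}\psi_1,\qquad
F(x)=\mu\Big(\frac1{1+b}\int_0^\infty y\,x(y)^2dy\Big)^{1/2}.
\]
The function $F:\mathcal H\to[0,\infty]$ is convex and lower semicontinuous. By the Cauchy--Schwarz inequality, $\ip{g}{x}\le F(x)$, with equality on the ray through $p$. Hence $g\in\partial F(p)$. The identities above give
\[
\dot p=\frac{\|g\|}{\cos\theta}(2a\psi_0-\psi_1),\quad \|\dot g\|\le\ell\nu\|g\|,\quad
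\|p\|^2=\Big(1+\frac t{t_0}\Big)^\sigma,\quad
\frac{F(p)}{\|p\|}=a\|g\|=\frac{a^2\cos\theta}{t_0+t}\|p\| .
\]
The unit vector $2a\psi_0-\psi_1$ makes the angle $\theta$ with $-\psi_1$.

Let $t_1=2\sigma t_*-t_0\ge0$, $R_1=\|p(t_1)\|$ and $\varsigma=a\|g(t_1)\|$. Then $R_1^2=(\sigma\ell\nu t_*)^\sigma\ge1$ and $\varsigma=R_1\cos\theta/(4t_*)$. Put $F_1=\max\{F,\varsigma\|\cdot\|\}$, and let
\[
f(x)=\min_z\big\{F_1(z)+\tfrac\ell2\|x-z\|^2\big\}.
\]
This Moreau envelope is convex and $\ell$-smooth, and $\nabla f(z+q/\ell)=q$ whenever $q\in\partial F_1(z)$ \cite{bc}. Also $f\ge0=f(0)$ and $f(x)\ge\varsigma\|x\|-\varsigma^2/(2\ell)$.

For $t\le t_1$ we have $F(p)\ge\varsigma\|p\|$, so $g\in\partial F_1(p)$. On this interval set $\gamma=p+g/\ell$. It has gradient $g$ and the required velocity, and $\|\gamma(0)\|\le2$ because $\|g\|/\ell\le\nu/2$. After $t_1$, continue $\gamma$ by the exact gradient flow of $f$.

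Now fix $\psi_0$ and $g$ at their values at $t_1$. The curve $(R_1+\varsigma/\ell-\varsigma(t-t_1))\psi_0$ is also a gradient flow of $f$ on $[t_1,t_1+t_*]$. It starts within $\|g-\varsigma\psi_0\|/\ell\le\nu/2$ of $\gamma(t_1)$, and gradient flows of convex functions are nonexpansive. Therefore
\[
f(\gamma(t_1+t_*))\ge\varsigma(3R_1/4-\nu/2)\ge\varsigma R_1/2 .
\]
This is the stated bound. It holds at all earlier times because $f(\gamma(t))$ is nonincreasing.
\end{IEEEproof}

We next reduce the lower bounds to a local statement about PPG. Let $\alpha$ be dissipative. Fix a large integer $P$, an integer $k_0\ge0$ and $\nu\in(0,1/10]$, and put
\[
T=P^3,\qquad \ell=\nu T^{-5}(1+k_0)^{-2}.
\]
Let $f$ be convex and $\ell$-smooth on $\mathcal H$, with $\nabla f(x_0)\ne0$. A \emph{ripple} is a tuple $h=(h_1,\dots,h_n)$ of $(1-\ell)$-smooth functions that vanish near $x_0$ and satisfy $\sum_ih_i\equiv0$. Its \emph{run} is PPG applied to
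\[
f_i=\pi_B^{(i)}f+h_i .
\]
These functions are $1$-smooth and sum to $f$.

\begin{lemma}\label{lem4}
There is a constant $N$ such that, for $P$ large, the run of every ripple satisfies
\begin{gather}
\|v_k\|+\|\tilde X_k\|+\alpha\|Y_k\|\le Cs_k,\qquad |s_{k+1}-s_k|\le C\ell s_k,\label{ap1}\\
\eta f(\bx_k)-\eta f(\bx_l)\ge c_0\sum_{j=k}^{l-1}s_j^2-Cs_k^2\qquad(l\ge k).\label{ap2}
\end{gather}
Moreover, every $x\in\{\bx_l,x_l^{(1)},\dots,x_l^{(n)}\}$ satisfies
\begin{equation}\label{ap3}
\eta f(x)\ge\eta f(\bx_k)-Ns_k^2\ \ \text{if }l\le k,\qquad
\eta f(x)\le\eta f(\bx_k)+Ns_k^2\ \ \text{if }l\ge k .
\end{equation}
\end{lemma}
\begin{IEEEproof}
We have $S_0=0$. Convexity, \eqref{diss} and \eqref{step} give
\[
S_{k+1}\le(1-c_0)S_k+s_k\|v_k\|\le(1-c_0/2)S_k+C_3s_k^2 .
\]
Also $|s_{k+1}-s_k|\le\ell\|v_k\|$. As $\ell$ is small, induction gives $S_k\le(4C_3/c_0)s_k^2$. This proves \eqref{ap1}, and summing \eqref{diss} proves \eqref{ap2}.

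For $x$ as stated, $\eta|f(x)-f(\bx_l)|\le Cs_l^2$. Apply \eqref{ap2} between $k$ and $l$. This yields \eqref{ap3} up to an error $Cs_l^2$, with $c_0\sum_js_j^2$ to spare. If $|k-l|$ exceeds a suitable constant, the terms of this sum nearest to $l$ absorb the error, by \eqref{ap1}. Otherwise $s_l^2\le2s_k^2$.
\end{IEEEproof}

At time $k$, put $e=-g_k/\|g_k\|$ and use the local coordinates $x=\bx_k+s_kz$. For $\|z\|\le2T^2$,
\begin{equation}\label{flat}
\|\eta\nabla f(x)+s_ke\|\le2\nu T^{-3}s_k,\qquad
|\eta f(x)-\eta f(\bx_k)+s_k^2\ip ze|\le s_k^2 .
\end{equation}
Define
\begin{align*}
\Omega&=\{z:\|z\|\le2T^2,\ P^2\le\ip ze\le T-P^2\},\\
\Omega'&=\{z:\|z\|\le T^2,\ 2P^2\le\ip ze\le T-2P^2\}.
\end{align*}
Let $\chi$ be a smooth cutoff with values in $[0,1]$, supported in $\Omega$ and equal to one on $\Omega'$, with $\|\nabla\chi\|\le CP^{-2}$ and $\|\nabla^2\chi\|\le CP^{-4}$. A function of $\ip ze$ times a function of $\|z\|^2$ suffices.

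Call $k$ \emph{clear} for $h$ if the supports of the $h_i$ miss the set $\{\eta f\le\eta f(\bx_k)+Ns_k^2\}$. Let $k$ be clear, and let $h'$ be a zero-sum tuple of $(1-\ell)$-smooth functions supported in $\Omega$. For $P^2>2N+3$, \eqref{ap3} and \eqref{flat} have three consequences.
\begin{itemize}
\item The supports of $h$ and $h'$ are disjoint and miss $x_0$, so $h+h'$ is a ripple.
\item Its run agrees with that of $h$ through time $k$.
\item From time $k$ on, its run never meets the support of $h$.
\end{itemize}

We say that PPG is \emph{$\delta$-steerable}, with parameters $P,\nu,k_0$, if the following holds for all such $f$, $x_0$ and $h$. For every clear $k\ge k_0$ and every $w\perp e$ with $\|w\|\le\delta$, there are such an $h'$ and a time $k'\in(k,k+PT]$ for which the run of $h+h'$ satisfies
\begin{equation}\label{steer}
\ip{\bx_{k'}-\bx_k}{e}\ge(T-1)s_k,\qquad \|u_{k'}-u_k-Ts_k(e+w)\|\le\nu Ts_k .
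\end{equation}

\begin{lemma}\label{lem5}
There is a constant $P_0$ with the following property. Let $\theta\in(0,\pi/2)$ and $\sigma=1-\cos\theta$. If PPG is $\delta$-steerable with $\delta\ge\tan\theta+5\nu(1+\tan\theta)$ and $P\ge P_0(1+\delta)$, then
\[
E_K(\alpha)\ge\frac{c\cos\theta}{\eta K}\Big(\frac K{K_0}\Big)^\sigma\qquad\text{for all }K\ge K_0:=\frac1{\eta\sigma\ell\nu}.
\]
\end{lemma}
\begin{IEEEproof}
Consider one use of \eqref{steer}. By \eqref{ap1}, $s_l^2/s_k^2\in[1/2,2]$ for $k\le l\le k'$, the iterates stay in $\|z\|\le T^2$, and $k'-k\ge cT$ for some $c\le1$. By \eqref{flat}, $\eta f(\bx_{k'})\le\eta f(\bx_k)-(T-2)s_k^2$, while $\eta f\ge\eta f(\bx_k)-(T-P^2+1)s_k^2$ on $\Omega$. So $k'$ is clear for $h+h'$.

We will use \eqref{steer} $J=\lceil K/(cT)\rceil$ times. Since $K\ge T$, the number $t_*=2\eta TJ$ lies in $[\eta K,C\eta K]$. Take $f$ and $\gamma$ from Lemma \ref{lem3}. We maintain a ripple, a clear time $k$ and a curve time $t$ with
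\begin{equation}\label{inv}
\|u_k-\gamma(t)\|\le2\nu Ts_k .
\end{equation}
Start with $h=0$ and $x_0=\gamma(0)+k_0\eta\nabla f(\gamma(0))$, so that $\|x_0\|\le3$. Up to time $k_0$, all iterates are within $C(1+k_0)s_0$ of $\gamma(0)$. Hence \eqref{cons} gives $\|u_{k_0}-\gamma(0)\|\le C\ell(1+k_0)^2s_0$, and \eqref{inv} holds with $k=k_0$ and $t=0$.

Suppose \eqref{inv} holds. At a clear time the rows of $G_k$ are $\pi_B^{(i)}\nabla f(x_k^{(i)})$, so $\|u_k-\bx_k\|\le Cs_k$. While $\gamma$ is in the ball $\|z\|\le2T^2$, \eqref{flat} and Lemma \ref{lem3} give
\[
\dot\gamma=\|g_k\|(e+w_1+w_2),\qquad w_1\perp e,\quad\|w_1\|\le\tan\theta,\quad\|w_2\|\le2\nu .
\]
At this speed $\gamma$ cannot leave the ball during $[t,t+2\eta T]$. The quantity $\ip{\gamma-u_k}{e}$ therefore reaches $Ts_k$ at a time $t'>t$ with
\[
t'-t\le\eta T\,\frac{1+2\nu}{1-2\nu}\le(1+5\nu)\eta T .
\]
Write $\gamma(t')-u_k=Ts_k(e+w)$. Then $w\perp e$ and $\|w\|\le2\nu+(1+5\nu)(\tan\theta+2\nu)\le\delta$. Applying \eqref{steer} to this $w$ gives \eqref{inv} at $(k',t')$.

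After $J$ rounds, $k\ge K$ and $t\le t_*$. By \eqref{flat} and \eqref{inv}, $\eta f(\gamma(t))\le\eta f(\bx_k)+Ts_k^2$. Smoothness and $f\ge0$ give $s_k^2\le2\ell\eta f(\bx_k)$. With \eqref{ap3}, this yields $f(\bx_K)\ge f(\gamma(t))/2$.

Finally, restrict all $f_i$ to the span of $x_0$ and the gradients evaluated up to time $K$. This finite-dimensional space contains the minimizer $0$, and the run is unchanged up to time $K$. The functions $f_i(3x)/9$ with starting point $x_0/3$ satisfy Assumption \ref{as2}, which proves the lemma.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{theo1}}
{\bf Step 1: The upper bound}

Take a minimizer $t$ in \eqref{Lam}. After shifting it by an integer, there are integers $N_i\ge0$ with $\sum_i|\tau_i+N_i-t|=\Lambda$. Define
\[
z_k=\bx_k-t\eta g_k,\qquad y'_k=\sum_i\nabla f_i(x^{(i)}_{k+N_i}),\qquad r_k=\|y'_k-\nabla f(z_k)\| .
\]
By \eqref{lead},
\begin{equation}\label{res}
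r_k\le\Lambda s_k+C\alpha M_k\le(\Lambda+C\alpha)s_k+C\vartheta^k .
\end{equation}
If $\rank A=1$, take $t=N_i=0$. All nodes then agree at every iteration, so $r_k=0$.

By \eqref{cons}, the sequence
\[
u'_k=u_k-\eta\sum_i\sum_{l=k}^{k+N_i-1}\nabla f_i(x_l^{(i)})
\]
satisfies $u'_{k+1}=u'_k-\eta y'_k$. Introduce the mirror map
\[
H(x)=\tfrac12\|x\|^2+\sum_i(\alpha\beta_i-\eta N_i)f_i(x).
\]
It is $(1-C\alpha)$-strongly convex and $(1+C\alpha)$-smooth, and Lemma \ref{lem2} gives $\|u'_k-\nabla H(z_k)\|\le CM_k$. Let $H^*$ be its conjugate, and set
\[
p_k=\nabla H^*(u'_k),\qquad D_k=H(x^\star)+H^*(u'_k)-\ip{u'_k}{x^\star},\qquad \Delta_k=f(\bx_k)-f^\star .
\]
Then $\|p_k-z_k\|\le CM_k$, and $2D_k$ lies between $(1-C\alpha)\|p_k-x^\star\|^2$ and $(1+C\alpha)\|p_k-x^\star\|^2$.

Both $\eta\|y'_k\|$ and $\eta\|\nabla f(z_k)\|$ are at most $CM_k$. Convexity of $f$ gives
\[
\eta\ip{\nabla f(z_k)}{p_k-x^\star}\ge\eta(f(z_k)-f^\star)-CM_k^2\ge\eta\Delta_k-CM_k^2 .
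\]
The smoothness of $H^*$ and of $f$, together with Lemma \ref{lem2}, now yields
\begin{align}
D_{k+1}&\le D_k-\eta\ip{y'_k}{p_k-x^\star}+CM_k^2
\le D_k-\eta\Delta_k+\eta r_k\|p_k-x^\star\|+CM_k^2,\label{breg}\\
\eta\Delta_{k+1}&\le\eta\Delta_k-s_k^2+C\alpha M_k^2 .\nonumber
\end{align}
Let $W_k=D_k+(k+1/\alpha)\eta\Delta_k$ and $j=k+1+1/\alpha$. Since $1\le j\alpha\le k+2$ and $M_k^2\le2s_k^2+C\vartheta^{2k}$,
\[
W_{k+1}\le W_k+\eta r_k\|p_k-x^\star\|-(1-C\alpha)js_k^2+C\vartheta^k .
\]
Insert \eqref{res} and maximize over $s_k$. This gives
\[
1+W_{k+1}\le\Big(1+\frac{\bar\sigma}{j}+C\vartheta^k\Big)(1+W_k),\qquad
\bar\sigma=\tfrac12\eta^2(\Lambda+C\alpha)^2 .
\]
As $W_0\le C$, we obtain $\eta K\Delta_K\le W_K\le CK^{\bar\sigma}$. This proves the upper bounds in (i) and (ii). If $r_k\equiv0$, the same argument applies with $\bar\sigma=0$, which proves the upper bound in (iii).

For Remark \ref{rem1}, let every $f_i$ be convex. As for inexact oracles \cite{dgn}, every $y$ satisfies
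\[
\ip{\nabla f_i(y)}{p_k-x^\star}\ge f_i(p_k)-f_i(x^\star)-\tfrac12\|p_k-y\|^2 .
\]
Take $y=x^{(i)}_{k+N_i}$ and sum over $i$. This gives \eqref{breg} without the term in $r_k$.

\smallskip
{\bf Step 2: Reduction of the lower bound}

We verify steerability with $P$ fixed in terms of $A$, $B$ and $\varepsilon$, and then $\alpha$ small. Take $k_0=\lceil2\ln\eta/\ln\vartheta\rceil$. For any ripple, $\|Y_0\|\le s_0/\eta$, and \eqref{ap1} gives $s_k\ge\vartheta^{k/2}s_0$. Hence $M_k\le2s_k$ for $k\ge k_0$.

Let $k\ge k_0$ be clear, and let $z_l^{(i)}$ be the local coordinates of $x^{(i)}_{k+l}$. By \eqref{lead}, for every choice of $h'$,
\begin{equation}\label{site}
\|z_l^{(i)}-(l+\tau_i)e\|\le2C_T\alpha,\qquad0\le l\le T .
\end{equation}
Take $k'=k+T$. Since $\pi_A^\T\tau=0$, the first condition in \eqref{steer} holds. Write $h'_i(x)=s_k^2U_i(z)$, a scaling that preserves smoothness constants. By \eqref{cons} and \eqref{flat}, the second condition holds if
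\begin{equation}\label{kick}
\Big\|\eta\sum_{l=0}^{T-1}\sum_i\nabla U_i(z_l^{(i)})+Tw\Big\|\le\frac{\nu T}2 .
\end{equation}

\smallskip
{\bf Step 3: Periodic profiles}

We claim that there are $1$-periodic, $1$-Lipschitz functions $\phi_i$ with zero means such that
\begin{equation}\label{prof}
\sum_i\phi_i\equiv0,\qquad\sum_i\phi_i(\tau_i)\ge\Lambda .
\end{equation}
In this step, reduce the $\tau_i$ modulo one. They cut $[0,1]$ into intervals. Consider functions that are linear on each interval, with $\phi_i(0)=0$, $|\phi_i'|\le1$, $\int_0^1\phi_i'=0$ and $\sum_i\phi_i'=0$. Maximizing
\[
\sum_i\phi_i(\tau_i)=\sum_i\int_0^1\lceil\tau_i-t\rceil\,\phi_i'(t)\,dt
\]
over their slopes is a finite linear program. By duality, its value is the minimum of
\[
\sum_i\int_0^1\big|\lceil\tau_i-t\rceil+q_i-y(t)\big|\,dt
\]
over real numbers $q_i$ and functions $y$ that are constant on each interval.

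We use the identity $\int_0^1|\lceil a-r\rceil-\lceil b-r\rceil|\,dr=|a-b|$ twice. First, replacing $q_i$ and $y$ by $\lceil q_i-r\rceil$ and $\lceil y-r\rceil$ preserves the dual objective on average over $r$. So we may take the $q_i$ to be integers. Next, let $\bar t$ be a median of the numbers $\tau_i+q_i$. For each $t$, the integer $\lceil\bar t-t\rceil$ is a median of the integers $\lceil\tau_i+q_i-t\rceil$. The dual objective is therefore at least $\sum_i|\tau_i+q_i-\bar t|\ge\Lambda$.

Finally, subtract its mean from each $\phi_i$. The means sum to zero, so \eqref{prof} is preserved.

\smallskip
{\bf Step 4: Steering when $\Lambda>0$}

Let $\varepsilon'=\varepsilon/20$, $\delta=(1-\varepsilon')^2\eta\Lambda$ and $\nu=\varepsilon'\eta\Lambda$. Write $w=\|w\|e'$ with a unit vector $e'\perp e$. For $t=\ip ze$ and $y=\ip z{e'}$, define
\[
U_i(z)=-a\,\chi(z)\cdot\frac12\int_{t-y}^{t+y}\phi_i(r)\,dr,\qquad0\le a\le1-\varepsilon' .
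\]
These functions sum to zero. Let $\Phi_i$ be a primitive of $\phi_i$, which is periodic. In the orthonormal coordinates $t_\pm=(t\pm y)/\sqrt2$, the last factor equals
\[
\tfrac12\Phi_i(\sqrt2\,t_+)-\tfrac12\Phi_i(\sqrt2\,t_-).
\]
It is thus $1$-smooth and bounded, with a bounded gradient. So $U_i$ is $a(1+CP^{-2})$-smooth, and this constant is at most $1-\ell$ for $P$ large.

On the axis, $\nabla U_i(te)=-a\chi(te)\phi_i(t)e'$. By \eqref{site} and periodicity, the double sum in \eqref{kick} is within $C'_T\alpha$ of $-a\Lambda_Te'$, where $C'_T$ is independent of $\alpha$ and
\[
\Lambda_T=\sum_{l=0}^{T-1}\sum_i\chi((l+\tau_i)e)\,\phi_i(\tau_i)\ge T\Lambda-CP^2\ge(1-\varepsilon')T\Lambda .
\]
Choose $a=T\|w\|/(\eta\Lambda_T)\le1-\varepsilon'$. The left side of \eqref{kick} is then at most $C'_T\alpha\eta$, so \eqref{kick} holds for small $\alpha$.

Lemma \ref{lem5} now applies with $\tan\theta=(1-8\varepsilon')\eta\Lambda$. For small $\alpha$, this gives $\sigma=1-\cos\theta\ge\frac{1-\varepsilon}2(\eta\Lambda)^2$.

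\smallskip
{\bf Step 5: Steering when $\Lambda=0$ and $\rank A\ge2$}

Now the leads differ by integers, so the \emph{sites} $(l+\tau_i)e$ lie on a single lattice of spacing one. Take $\alpha$ so small that the right side of \eqref{site} is at most $1/10$. Each node then visits each site near $Te/2$ exactly once, at a distance of at most $1/10$.

A \emph{bump} with center $z_*$, radius $r$ and vector $b$ is the function $\ip b{z-z_*}$ times a smooth radial cutoff. It is supported in $\|z-z_*\|\le r$, has gradient $b$ on $\|z-z_*\|\le r/2$, and is $(C\|b\|/r)$-smooth. We use one bump to separate two nodes and a second bump to exploit the separation.

Choose nodes $i,j$ and a vector $q\in[-1,1]^n$ with $\bone^\T q=0$ as follows.
\begin{itemize}
\item If the leads are not all equal, strong connectivity gives an edge from $j$ to $i$ with $D:=\tau_j-\tau_i\ge1$. Set $q_j=1$, $q_i=-1$ and the other entries to zero.
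\item If the leads are all equal, set $D=0$. Choose $i$ and $j$ whose rows in $A$ differ, and let $q^\T$ be row $i$ minus row $j$.
\end{itemize}
Let $l_0=\lfloor T/2\rfloor$. Let $U$ be the bump with center $(l_0+\tau_j)e$, radius $1/2$ and vector $c_1e$, where $c_1$ is small enough to make it $\frac14$-smooth. Compare the runs with $(U_1,\dots,U_n)=0$ and with $(U_1,\dots,U_n)=qU$. In both runs the double sum in \eqref{kick} is exactly zero, because $\bone^\T q=0$.

The iterates of the two runs agree for $l\le l_0$. The points $z^{(i)}_{l_0+1}$ and $z^{(j)}_{l_0+1-D}$ belong to the same site. By \eqref{ppg}, adding $qU$ changes their difference by $-\alpha c_1a_{ij}e$ in the first case and by $-\alpha c_1\|q\|^2e$ in the second. So in at least one of the two runs their distance exceeds $c_2\alpha$, for a constant $c_2>0$. Keep that run.

Now take the bump with center $z^{(i)}_{l_0+1}$, radius $c_2\alpha$ and vector $-Tw/\eta$. Add it to $U_i$ and subtract it from $U_j$. It is $\frac14$-smooth provided $\|w\|\le\delta:=c_3\alpha^2$, where $c_3$ depends on the fixed $T$.

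The iterates do not change for $l\le l_0+1$. Node $i$ therefore hits the center of this bump, while node $j$ misses its support when visiting the same site. All other iterates of these two nodes are at other sites, by \eqref{site}. The left side of \eqref{kick} is thus zero.

Lemma \ref{lem5} applies with $\nu=\delta/20$ and $\tan\theta=\delta/2$, which gives $\sigma\ge c\alpha^4$.

\smallskip
{\bf Step 6: Completion of the lower bound}

For every network and stepsize,
\begin{equation}\label{huber}
E_K(\alpha)\ge\frac1{8\max\{1,\alpha K\}} .
\end{equation}
To see this, let $\varsigma=1/(2\max\{1,\alpha K\})$ and $x_0=1$. Let $f(x)=x^2/2$ for $|x|\le\varsigma$ and $f(x)=\varsigma|x|-\varsigma^2/2$ otherwise, and put $f_i=\pi_B^{(i)}f$. While all iterates are at least $1/2$, we have $Y_k=\varsigma\pi_B$, and the smallest iterate decreases by at most $\alpha\varsigma$ per step. Hence $\bx_K\ge1/2$ and $f(\bx_K)\ge\varsigma/4$. This proves \eqref{huber} and the lower bound in (iii).

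In Steps 4 and 5, $K_0\le\alpha^{-C}$ and $\sigma\le C\alpha^2$ for small $\alpha$, so $K_0^\sigma\le2$. For $K\ge K_0$, Lemma \ref{lem5} gives the lower bound in \eqref{main}. For $1/\alpha\le K<K_0$, it follows from \eqref{huber}, because $K^\sigma\le2$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{theo2}}
Here $\eta=\alpha/2$, and we may take $\beta=0$, so that $u_k=\bx_k$. Let $\xi_k$, $\zeta_k$ and $d_k$ be half the difference of the two rows of $X_k$, $Y_k$ and $G_{k+1}-G_k$, respectively. With $\omega=1-\lambda$, \eqref{ppg} gives
\begin{equation}\label{two}
v_k=-\eta\hat y_k,\qquad\xi_{k+1}-\lambda\xi_k=-\alpha\lambda\zeta_k,\qquad\zeta_{k+1}-\lambda\zeta_k=d_k .
\end{equation}

{\bf Step 1: The stepsize is dissipative}

Consider $1$-smooth $f_i$ and any $\alpha=a\omega$ with $\alpha+a^3<1$. Smoothness and the parallelogram law give
\[
\|d_k\|^2\le\|v_k\|^2+\|\xi_{k+1}-\xi_k\|^2,\qquad\|v_k+\eta g_k\|\le\alpha\|\xi_k\| .
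\]
Apply the identity
\[
\|y-\lambda x\|^2=\lambda\|y-x\|^2+\omega(\|y\|^2-\|x\|^2)+\omega^2\|x\|^2
\]
to the last two equations in \eqref{two}. It yields
\begin{align*}
\|d_k\|^2&\ge\omega(\|\zeta_{k+1}\|^2-\|\zeta_k\|^2)+\omega^2\|\zeta_k\|^2,\\
a\omega^2\|\zeta_k\|^2&\ge\|\xi_{k+1}-\xi_k\|^2+\frac{\omega}{a\lambda}(\|\xi_{k+1}\|^2-\|\xi_k\|^2)+\frac{\omega^2}{a\lambda}\|\xi_k\|^2 .
\end{align*}
Hence $V_{k+1}-V_k+D_k\le\|v_k\|^2$, where
\[
V_k=\omega\|\zeta_k\|^2+\frac\omega{a\lambda}\|\xi_k\|^2,\qquad
D_k=(1-a)\omega^2\|\zeta_k\|^2+\frac{\omega^2}{a\lambda}\|\xi_k\|^2\ge(1-a)\omega V_k .
\]
Also $\|v_k+\eta g_k\|^2\le a^3D_k$. Since $f$ is $2$-smooth,
\begin{align*}
2\eta(f(\bx_{k+1})-f(\bx_k))&\le\|v_k+\eta g_k\|^2-s_k^2-(1-\alpha)\|v_k\|^2\\
&\le-s_k^2-(1-\alpha)(V_{k+1}-V_k)-(1-\alpha-a^3)D_k .
\end{align*}
This is \eqref{diss} for $1$-smooth functions, with $S_k=(1-\alpha)V_k/2$.

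For $\alpha=\lambda\omega$ we have $\alpha+a^3=\lambda-\lambda^2+\lambda^3<1$. The condition therefore also holds for the stepsize $L'\alpha$, for some $L'>1$. Replacing $(f_i,Y_k,\alpha)$ by $(f_i/L',Y_k/L',L'\alpha)$ leaves $X_k$, $\alpha Y_k$ and $\eta f$ unchanged. So $\alpha$ is dissipative.

\smallskip
{\bf Step 2: Steering by a long wave}

Fix a smooth $1$-periodic function $\Psi$ with $0<\max|\Psi''|<1$. Set
\[
\bar\Psi=\int_0^1(\Psi'')^2,\qquad\kappa=\frac1{1-\lambda^3\bar\Psi},\qquad\delta=\frac{\kappa-1}{2\sqrt\kappa}.
\]
We show that PPG is $\delta$-steerable for $k_0=0$, any fixed $\nu$, and all large $P$. Constants may now depend on $\lambda$ and $\Psi$, but not on $P$.

If a unit vector $e'$ makes an angle $\varphi\in[0,\pi/2)$ with $e$, then $e+(\kappa-1)\ip e{e'}e'$ makes an angle with $e$ whose tangent is $(\kappa-1)\tan\varphi/(\kappa+\tan^2\varphi)$. This expression takes every value in $[0,\delta]$. Given $w$, we can therefore choose $e'$ so that
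\begin{equation}\label{dir}
e+(\kappa-1)\ip e{e'}e'\ \text{ is a positive multiple of }\ e+w .
\end{equation}
Let $\Pi$ be the orthogonal projection onto $e'$. Take
\[
h'_1=-h'_2=s_k^2U(z),\qquad U(z)=\chi(z)\,P^2\,\Psi(\ip z{e'}/P).
\]
Its smoothness constant is at most $\max|\Psi''|+C/P\le1-\ell$ for large $P$.

In the rest of this step, count time $l$ from $k$ and divide lengths and gradients by $s_k$. Let $\bar z_l$ be the average iterate in local coordinates. For $l\le PT$, \eqref{ap1} shows that $v_l$ and $\xi_l$ are bounded and $\|\bar z_l\|\le T^2/2$. By \eqref{ap2} and \eqref{flat},
\[
\ip{\bar z_{l'}-\bar z_l}{e}\ge c(l'-l)-C\qquad(l\le l'\le PT).
\]
Let $l_*$ be the first time at which $\ip{\bar z_l}e\ge T$, and set $k'=k+l_*$. Then $l_*\le CT$ and $\ip{\bar z_{l_*}}e=T+O(1)$. After removing the first and last $O(P^2)$ times, we are left with an interval $I$ on which both nodes lie in the interior of $\Omega'$.

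Put $H_l=\Psi''(\ip{\bar z_l}{e'}/P)\Pi$. Inside $\Omega'$ the third derivative of $U$ is $O(1/P)$. So for $l,l+1\in I$, Taylor expansion and \eqref{flat} give
\[
v_l=e-\alpha H_l\xi_l+O(1/P),\qquad d_l=H_lv_l+O(1/P),\qquad H_{l+1}-H_l=O(1/P).
\]
By \eqref{two}, $\xi_{l+2}-2\lambda\xi_{l+1}+\lambda^2\xi_l=-\alpha\lambda d_l$. Multiply by $H_l$, sum over $I$ and shift the indices. Since $T/P=P^2$,
\[
\omega^2\sum_{l\in I}H_l\xi_l=-\alpha\lambda\sum_{l\in I}H_l^2v_l+O(P^2).
\]
Up to $O(1/P)$, the term $H_l^2v_l$ is $e'$ times the integral of $\Psi''(y/P)^2$ from $y=\ip{\bar z_l}{e'}$ to $y=\ip{\bar z_{l+1}}{e'}$. These integrals telescope, so
\[
\sum_{l\in I}H_l^2v_l=\bar\Psi\,\Pi\bar z_{l_*}+O(P^2).
\]
Now sum the formula for $v_l$ and use $\alpha^2\lambda/\omega^2=\lambda^3$. We obtain $\bar z_{l_*}=l_*e+\lambda^3\bar\Psi\,\Pi\bar z_{l_*}+O(P^2)$, that is,
\[
\bar z_{l_*}=l_*\big(e+(\kappa-1)\Pi e\big)+O(P^2).
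\]
By \eqref{dir} and $\ip{\bar z_{l_*}}e=T+O(1)$, it follows that $\bar z_{l_*}=T(e+w)+O(T/P)$. This proves \eqref{steer} for large $P$.

\smallskip
{\bf Step 3: The exponent}

Since $\nu$ can be arbitrarily small, Lemma \ref{lem5} applies whenever $\tan\theta<\delta$, that is, whenever $\cos\theta>2\sqrt\kappa/(1+\kappa)$. It gives $E_K(\alpha)\ge cK^{-\cos\theta}$ for all large $K$, with $c$ independent of $K$.

Taking $\Psi''$ to be a smoothed square wave makes $\bar\Psi$ arbitrarily close to one. Then $2\sqrt\kappa/(1+\kappa)$ tends to $2\sqrt{1-\lambda^3}/(2-\lambda^3)$. So we can choose $\Psi$ and $\theta$ with $\cos\theta<p$, and the theorem follows. \hfill$\blacksquare$

\end{document}
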